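# Detection times and departure statistics of M/M/1/K queues: a sharp lower bound and the limits of low-order cumulants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The departures of a stable M/M/1 queue are Poissonian, whereas a finite waiting space leaves a trace in their cumulants. We determine how long the departures of a stationary M/M/1/K queue must be observed before any test can detect this trace. Let $\rho\le1$ be the ratio of the smaller to the larger of the arrival and service rates, and take the larger rate as the unit. For $\rho$ bounded away from zero, the detection time is of order
$$K^2\,[1+K(1-\rho)]^{-3/2}\,y^{2K},\qquad y=\tfrac12\big(\sqrt{1+8/\rho}-1\big).$$
At fixed $\rho<1$ this is exponentially longer than the mean time between lost customers. It is exponentially shorter than the signal-to-noise time of any fixed number of moments of the departure count, and we find the order, linear in $K$, at which moments reach the optimal exponent. Finally, distinguishing $K$ from $K+1$ takes a time at least of order $K^4$ at every load. This order is attained at critical load when the rates are known.

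## 1. Introduction

The output of a queue is often easier to observe than the queue itself. By Burke's theorem [1], the steady-state output of a stable M/M/1 queue is a Poisson process. A finite waiting space changes this. Nazarathy and Weiss [2] showed that the asymptotic variance of the output drops when the arrival and service rates are balanced, which is known as the BRAVO effect. Later work treated the variance curve [3], many servers [4] and thinned counts [5]. Bruderer [6] computed the first three departure cumulants of the M/M/1/K queue and found oscillations near the phase transition at critical load. He proposed to use them to observe the transition and to infer $K$ from departures alone.

We show in this paper how far inference of this kind can be improved if the entire record of departure times is used. This requires bounds on the total variation distance between point processes. Barbour and Brown [7] obtained such bounds for flows in networks with loops. For a finite waiting space, the elementary bound is the probability that a customer is lost, which at a fixed load $\rho<1$ gives Poissonian output for times $T\ll\rho^{-K}$. The formulas of [2, 6], on the other hand, deviate from their Poissonian values by about $\rho^K$, which suggests a detection time of about $\rho^{-2K}$.

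We find that neither exponent is correct. For $\rho<1$ fixed, the detection time is of order $\sqrt K\,y^{2K}$, where $\rho y(y+1)=2$. At $\rho=1/2$ the three scales are $2^K$, $\sqrt K\,(2.438\ldots)^K$ and $4^K$. Theorem 1 gives the detection time up to constants, uniformly in $K$ and in loads bounded away from zero and infinity, including the critical window. Theorem 2 shows how the exponent improves with the order of the cumulants, in the signal-to-noise sense. Theorem 3 is the $K^4$ lower bound for inferring the size of the waiting space.

The lower bound on the detection time rests on the second-moment method [8], which here leads to two copies of the queue with common arrivals. We use the exact solution of that fork-join system by Flatto and Hahn [9]. Our treatment of cumulants borrows the idea of the low-degree likelihood ratio [10].

## 2. Characterizing departure records

### 2.1. Reciprocal symmetry and notation

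We consider the stationary M/M/1/K queue with arrival rate $\lambda$ and service rate $\mu$. We choose the unit of time so that $\max(\lambda,\mu)=1$, and put
$$\rho=\min(\lambda,\mu),\qquad \delta=1-\rho,\qquad h=K\delta .$$
Let $P_T^K$ be the law of the departure times in $[0,T]$, and let $\Pi_T^r$ be the law of a Poisson process of rate $r$. We write $\|\cdot\|$ for total variation distance. The smallest sum of the two error probabilities of a test between $P$ and $P'$ is $1-\|P-P'\|$.

If $\lambda\le\mu$, reversibility turns departures into accepted arrivals under time reversal. If $\lambda>\mu$, departures are accepted arrivals of vacancies. Time reversal preserves distances, counts and Poisson laws. **We may therefore work throughout with the accepted arrivals $A$ of a queue with arrival rate $\rho$ and service rate $1$.**

This queue has length $N_t$ and stationary law $p(j)\propto\rho^j$. It is driven by independent Poisson processes: offered arrivals $\mathcal A$ of rate $\rho$ and potential services $\mathcal S$ of rate $1$. Its flow is $c_1=\rho(1-p(K))$.

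Adding one point to $\mathcal A$ or $\mathcal S$, or one customer to $N_0$, changes the count $A_T$ by at most one. The Poincaré inequality for Poisson processes [11] therefore gives
$$\operatorname{Var}A_T\le 2T+K^2. \tag{1}$$

### 2.2. The likelihood ratio and two replicas

Let $X$ be the queue with infinite waiting space, driven by $(\mathcal A,\mathcal S)$ and started from $N_0$. By the likelihood formula for point processes [12], the density of $(N_0,A,\mathcal S)$ with respect to $(N_0,\mathcal A,\mathcal S)$ on $[0,T]$ is
$$Z=\mathbf 1\{\max_{t\le T}X_t\le K\}\,\exp\Big(\rho\int_0^T\mathbf 1\{X_t=K\}\,dt\Big).$$
The density of the law of $A$ with respect to $\Pi_T^\rho$ is thus $L=\mathbb E[Z\mid\mathcal A]$.

For $0<s\le1$, let $\mathcal A^1,\mathcal A^2$ consist of a common Poisson stream of rate $s\rho$ and independent private streams of rate $(1-s)\rho$. Put
$$m_s(T)=\mathbb E\,L(\mathcal A^1)L(\mathcal A^2).$$
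By the Cauchy–Schwarz inequality, the distance between the law of $A$ and $\Pi_T^\rho$ is at most $\frac12\sqrt{m_1(T)-1}$.

We have $m_s(T)=\mathbb E Z^1Z^2$ for two replicas with independent services and initial states. When exactly one replica is full, the product is killed at rate $\rho$ and grows at rate $\rho$. When both are full, these rates are $(2-s)\rho$ and $2\rho$. Hence
$$m_s(T)=\mathbb E\,e^{s\rho\ell_T}, \tag{2}$$
where $\ell_T$ is the time spent at $(K,K)$ by the following chain $Y$ on $\{0,\dots,K\}^2$:

- Both coordinates increase together at rate $s\rho$ if both are below $K$.
- Each coordinate below $K$ increases alone at rate $(1-s)\rho$.
- Each positive coordinate decreases at rate $1$.

Let $\mathcal L$ be the generator of $Y$ with $s\rho$ added to the diagonal entry at $(K,K)$. Define $y_s\in[1,1/\rho]$ by
$$\rho y_s\,[2+s(y_s-1)]=2, \tag{3}$$
so that $y_1=y$. Consider the row vector $U(i,j)=y_s^{-i-j}$. At an interior point,
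$$\frac{U\mathcal L}{U}=s\rho(y_s^2-1)+2(1-s)\rho(y_s-1)+2(y_s^{-1}-1)=0 .$$
Each coordinate equal to $K$ adds $\rho-1/y_s$ to this expression. A single vanishing coordinate adds $1-s\rho y_s^2-(1-s)\rho y_s=\rho y_s-1$. Away from the origin we therefore have
$$U\mathcal L=-\gamma U,\qquad \gamma(i,j)=(1-\rho y_s)\mathbf 1_{ij=0}+(y_s^{-1}-\rho)(\mathbf 1_{i=K}+\mathbf 1_{j=K})\ge0. \tag{4}$$

**Lemma 1.** *For the stationary queue, $m_s(T)-1\le2Ty_s^{-2K}$ whenever $Ty_s^{-2K}\le1/2$.*

*Proof.* The vector $u_t(x)=\mathbb E[e^{s\rho\ell_t};Y_t=x]$ solves $\dot u=u\mathcal L$. Since $p(j)\le\rho^j$, we have $u_0\le U$. Also $u_t(0,0)\le m_s(T)$ for $t\le T$. By (4) and the comparison principle, $u_t\le m_s(T)U$ on $[0,T]$. It follows that
$$m_s(T)-1=s\rho\int_0^Tu_t(K,K)\,dt\le Ty_s^{-2K}m_s(T).\qquad\square$$

## 3. Detection time of M/M/1/K queues

Lemma 1 already contains the correct exponent. The full result is as follows.

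**Theorem 1.** *Let $T_*=K^2(1+h)^{-3/2}y^{2K}$. For every $\rho_0\in(0,1)$ there is a constant $C$ such that, for all $K\ge1$, $\rho\in[\rho_0,1]$ and $T>0$,*
$$\|P_T^K-\Pi_T^\rho\|\le C\sqrt{T/T_*}, \tag{5}$$
$$\inf_{r>0}\|P_T^K-\Pi_T^r\|\ge1-C\,T_*/T. \tag{6}$$

For $T\ll T_*$, no test does appreciably better than guessing, even if all parameters are known. For $T\gg T_*$, the departures can be distinguished from each Poisson process. We prove (5) here and construct the tests for (6) in Appendix B.

### 3.1. Elementary estimates

In this section and the appendices, the constants in $\lesssim$ and $\asymp$ depend only on $\rho_0$. We let $h_0$ be a sufficiently large constant depending on $\rho_0$. In estimates for $h\ge h_0$, the implied constants do not depend on $h_0$.

We introduce the tilted rates
$$\tilde\lambda=\rho y^2,\qquad \tilde\mu=1/y,\qquad \nu=1-\tilde\mu,\qquad v=\tilde\lambda-\tilde\mu .$$
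From $\rho=2\tilde\mu^2/(1+\tilde\mu)$ we obtain
$$\tilde\lambda-\rho=2\nu,\qquad \tilde\lambda-1=1-\rho y=\frac{\nu}{1+\tilde\mu},\qquad \nu\le\delta\le\tfrac32\nu,\qquad v\asymp\delta .$$
In particular, $e^{2h/3}\le y^K\le e^{h/\rho_0}$ and $(\rho y)^K\le e^{-h/3}$. Since $p(K)\lesssim(1+h)\rho^K/K$, this gives
$$T_*\gtrsim K^2,\qquad p(K)\lesssim T_*^{-1/2}. \tag{7}$$
Moreover, $T_*\asymp K^2$ for $h\le h_0$, and $T_*\asymp K^{1/2}\delta^{-3/2}y^{2K}$ for $h\ge h_0$.

### 3.2. Short times and the critical window

Suppose that $T\le\delta^{-2}$. The streams $A$ and $\mathcal A$ agree unless a customer is lost. For $T<1$ this has probability at most $Tp(K)$.

For $T\ge1$, start the queue at $K$. It then loses at least $(\mathcal A_T-\mathcal S_T)^+$ customers by time $T$. The mean of this quantity is $\gtrsim\sqrt T$ by the central limit theorem, because $\mathbb E(\mathcal A_T-\mathcal S_T)\ge-\sqrt T$. So this queue spends an expected time $\gtrsim\sqrt T$ at $K$.

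The stationary queue spends an expected time $2Tp(K)$ at $K$ during $[0,2T]$. By the strong Markov property, it visits $K$ during $[0,T]$ with probability $\lesssim p(K)\sqrt T$. Together with (7), this proves (5) for $T\le\delta^{-2}$.

If $h\le h_0$, then $\delta^{-2}\gtrsim T_*$, and (5) is trivial for the remaining times.

### 3.3. Long times

Now let $h\ge h_0$ and $T\ge\delta^{-2}$. We use the following estimates, which are proved in Appendix A.

**Lemma 2.** *Let $s=1$ and $h\ge h_0$. Start $Y$ at the origin, and let $\sigma$ be the time of its first return after leaving. Then*
$$\eta:=\mathbb Ee^{\rho\ell_\sigma}-1\lesssim K^{-1/2}y^{-2K},\qquad \mathbb E(\sigma\wedge\delta^{-2})\gtrsim\delta^{-3/2}.$$

We first replace the stationary queue by an initially empty one with the same input. Their accepted arrivals agree unless the stationary queue reaches $K$ before $0$. This has probability at most
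$$\sum_jp(j)\rho^{K-j}=(K+1)p(K)\lesssim h\rho^K\lesssim h^{-1/4}y^{-K}\lesssim\sqrt{T/T_*}.$$

For the initially empty queue, put $\theta=2\eta/\mathbb E(\sigma\wedge T)$. Lemma 2 gives $\theta\lesssim1/T_*$, so we may assume $\theta T\le1$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\,e^{\rho\ell_\sigma-\theta(\sigma\wedge T)}\le\eta+\mathbb E\,e^{-\theta(\sigma\wedge T)}\le1 .$$
The product of these variables over successive cycles of $Y$ is thus a supermartingale. Stop it at the first cycle that ends after time $T$. The truncated cycle lengths then sum to at most $2T$, so (2) gives $m_1(T)\le e^{2\theta T}$. Hence $m_1(T)-1\lesssim T/T_*$, which completes the proof of (5). $\square$

## 4. Cumulants of the departure process

We now restrict the observer to the procedure suggested in [6], namely repeated observations of the number $Q$ of departures in a window of length $\tau$. Knowing the first $k$ cumulants of $Q$ is equivalent to knowing the means of all polynomials of degree at most $k$. The best squared signal-to-noise ratio that such a polynomial achieves in one window is
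$$\Sigma_k(\tau)=\max_{1\le\deg f\le k}\frac{[\mathbb Ef(Q)-\mathbb E_0f(Q)]^2}{\operatorname{Var}_0f(Q)},$$
where the subscript $0$ refers to the Poisson law of mean $\rho\tau$. Averaging over $n$ independent windows multiplies this ratio by $n$. We accordingly define the signal-to-noise time
$$T_k=\inf_{\tau>0}\ \tau\max\{1,1/\Sigma_k(\tau)\}.$$

**Theorem 2.** *Fix $\rho<1$. For all $k,K\ge1$,*
$$T_k\ge\tfrac12\sup_{0<s\le1}s^ky_s^{2K}. \tag{8}$$
*If $K\to\infty$ and $k/K\to\kappa\in[0,\infty)$, then*
$$\frac1K\log T_k\to\Gamma(\kappa):=\sup_{0<s\le1}\,(2\log y_s+\kappa\log s).$$
*The function $\Gamma$ decreases strictly from $\Gamma(0)=2\log(1/\rho)$ to $2\log y$ on $[0,\kappa_*]$ and is constant thereafter, where*
$$\kappa_*=\frac{2(y-1)}{2y+1}.$$

Cumulants of order $o(K)$ thus give no better exponent than the mean flow. At $\rho=1/2$, the optimal exponent is first reached at order about $0.272\,K$.

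*Proof.* **The function $\Gamma$.** Differentiating (3) gives
$$\kappa(s):=-2\frac{d\log y_s}{d\log s}=2\Big[\frac1{1-\rho y_s}+\frac{y_s}{y_s-1}\Big]^{-1}.$$
The bracket increases with $y_s$ for $y_s>\rho^{-1/2}$, and $y_s\ge y>\rho^{-1/2}$. So $\kappa(s)$ increases from $0$ to $\kappa_*$, and $2\log y_s$ is strictly concave in $\log s$. The supremum defining $\Gamma(\kappa(s))$ is therefore attained at $s$, and the stated shape of $\Gamma$ follows.

**Lower bound.** Let $\phi_n$ be the orthonormal Charlier polynomials, defined by
$$z^Qe^{-\rho\tau(z-1)}=\sum_{n\ge0}\frac{(z-1)^n(\rho\tau)^{n/2}}{\sqrt{n!}}\,\phi_n(Q). \tag{9}$$
Put $\beta_n=\mathbb E\phi_n(Q)$. Then $\Sigma_k=\sum_{n=1}^k\beta_n^2$.

The operator $G\mapsto\mathbb E[G(\mathcal A^2)\mid\mathcal A^1]$ is self-adjoint. It is positive semidefinite, because the two streams are conditionally independent and identically distributed given their common part. It replaces $z-1$ by $s(z-1)$ in (9), so $\phi_n$ is an eigenfunction with eigenvalue $s^n$. Expanding $L$ and applying Lemma 1, we get
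$$F_s:=\sum_{n\ge1}s^n\beta_n^2\le m_s(\tau)-1\le2\tau y_s^{-2K}\qquad\text{if }\tau\le y_s^{2K}/2. \tag{10}$$
For such $\tau$ we use $\Sigma_k\le s^{-k}F_s$, and for larger $\tau$ we use the length of one window. This proves (8).

**Upper bound.** For $\kappa=0$, take $\tau=1$ and $\Sigma_1=\rho\,p(K)^2$. For $\kappa>0$, fix $s\in(0,1)$ with $\kappa(s)<\kappa$, and set
$$z=1+s(y_s-1),\qquad \tau=\frac{K}{\rho zy_s-1/y_s}.$$
By (3), $\rho zy_s=2-\rho y_s>1$, so $\tau$ is a positive multiple of $K$.

Let $\mathbb P^z$ denote the law with offered rate $\rho z$. At least $\mathcal A_\tau-\mathcal S_\tau-K$ customers are lost, so
$$1-\mathbb E\,z^Qe^{-\rho\tau(z-1)}=\mathbb E^z\big[1-z^{-\#\text{lost}}\big]\ge(1-1/z)\,\mathbb P^z(\mathcal A_\tau-\mathcal S_\tau>K).$$
Keep only the outcome $\mathcal A_\tau=\lceil\rho zy_s\tau\rceil+1$, $\mathcal S_\tau=\lfloor\tau/y_s\rfloor$. By Stirling's formula and (3), the right-hand side is at least
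$$y_s^{-K}\exp\big(\tfrac12\rho s\tau(y_s-1)^2-O(\log K)\big).$$
By (9) and Cauchy–Schwarz, the square of the left-hand side is at most $F_s\exp(\rho s\tau(y_s-1)^2)$. Hence $F_s\ge y_s^{-2K}e^{-O(\log K)}$.

Fix $\varepsilon>0$. Apply (10), with the same $\tau$, at a point $s'$ slightly above $s$. The terms of $F_s$ with $n>(\kappa(s)+\varepsilon)K$ sum to at most $(s/s')^{(\kappa(s)+\varepsilon)K}F_{s'}$. By the definition of $\kappa(s)$, this is exponentially smaller than $F_s$. A point slightly below $s$ disposes in the same way of the terms with $n<(\kappa(s)-\varepsilon)K$. For small $\varepsilon$ and large $K$ it follows that
$$\Sigma_k(\tau)\ge\tfrac12s^{-(\kappa(s)-\varepsilon)K}F_s .$$
Thus $\limsup K^{-1}\log T_k\le\Gamma(\kappa(s))$. Finally let $\kappa(s)\uparrow\min(\kappa,\kappa_*)$. $\square$

## 5. Size of the waiting space

Near critical load, a time of order $K^2$ reveals that the waiting space is finite. Determining its exact size takes much longer.

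**Theorem 3.** *There is an absolute constant $C$ such that, for all $K\ge1$, $\rho\in(0,1]$ and $T>0$,*
$$\|P_T^K-P_T^{K+1}\|\le C\Big(\frac{\sqrt T}{K^2}+\frac1K\Big).$$
*For $\rho=1$, this distance is at least $1-CK^4/T$.*

*Proof.* At $\rho=1$ the flows differ by $1/[(K+1)(K+2)]$. The last assertion follows from (1) and Chebyshev's inequality.

For $\rho\le1/2$, both laws are within $\min(1,T2^{-K})\lesssim\sqrt T/K^2$ of $\Pi_T^\rho$, by counting losses. We may therefore assume that $\rho\ge1/2$ and that $K$ is large. The idea is to hide an extra customer, who is almost always absent when the queue is empty and almost always present when it is full.

Let $\Phi$ rise from $0$ to $1$ on $[\frac12,\frac34]$, with $\Phi'(x)\propto(x-\frac12)^3(\frac34-x)^3$, and let it be constant on either side. For a large constant $B$, put
$$\varepsilon=BK^{-4},\qquad q_j=\varepsilon+(1-2\varepsilon)\Phi(j/K),\qquad b_j=\rho(q_{j+1}-q_j)-(q_j-q_{j-1}).$$
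Let $d_j$ be $B^{1/4}/K$ plus the distance from $j/K$ to the complement of $(\frac12,\frac34)$. With constants independent of $B$,
$$\min(q_j,1-q_j)\asymp d_j^4\asymp d_{j+1}^4,\qquad |b_j|\lesssim K^{-2}d_j^2+\delta K^{-1}d_j^3. \tag{11}$$
Also, $b_j=0$ unless $K/2-1<j<3K/4+1$.

We attach a flag $\omega\in\{0,1\}$ to the queue $N$. It changes in only two ways:

- The state $(j,1)$ jumps to $(j,0)$ at rate $b_j^+/q_j$.
- A service from $(j+1,0)$ leads to $(j,1)$ with probability $b_j^-/[\rho(1-q_{j+1})]$.

By (11), the last quantity is $\lesssim B^{-1/4}$, so it is a probability for large $B$. The law $\mathbb P(N=j,\omega=1)=p(j)q_j$ is stationary. Indeed, without flag changes the net inflow to $(j,1)$ is $p(j)b_j$, and the two rules cancel it.

The process $N'=N+\omega$ makes unit jumps, and its upward jumps are exactly the accepted arrivals of $N$. We compare it with the queue of capacity $K+1$ started from the law of $N'_0$. If a jump has actual rate $r'$ and comparison rate $r$, it contributes
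$$r'\log(r'/r)-r'+r\le(r'-r)^2/r$$
to the relative entropy per unit time. By convexity, hiding the flag can only reduce this.

The rates differ at $(0,1)$ and $(K,0)$, each of probability at most $\varepsilon$, and through the two rules. By (11), the relative entropy on $[0,T]$ is
$$\lesssim T\Big[\varepsilon+\sum_jp(j)\,b_j^2d_j^{-4}\Big]\lesssim TK^{-4}\big[1+(1+h)^2e^{-h/2}\big]\lesssim TK^{-4}.$$

It remains to compare initial laws. The distance between the laws of $N'_0$ and $N_0$ is at most
$$\sum_j|p(j-1)q_{j-1}-p(j)q_j|\lesssim K^{-1}+\delta e^{-h/2}\lesssim K^{-1}.$$
The stationary laws for capacities $K$ and $K+1$ are also within $1/K$ of each other. Pinsker's inequality completes the proof. $\square$

## 6. Conclusions

For the stationary M/M/1/K queue with $\rho$ bounded away from zero, Burke's theorem remains valid in total variation for times much shorter than $T_*$ and fails completely for much longer times. In the critical window $T_*\asymp K^2$. At a fixed non-critical load, the signal-to-noise time of low-order cumulants can be improved exponentially, but not below the exponent of $T_*$.

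At no steady load can $K$ be reliably determined exactly in a time $o(K^4)$. We have shown this last bound to be sharp only at critical load with known rates. We have not determined the constants in Theorem 1, nor treated discouraged arrivals or several servers.

## Appendix A. Cycles of the two replicas

For $s=1$ and $K=\infty$, the chain $Y$ is the symmetric fork-join queue. We use the result of Flatto and Hahn [9] (see also [13]) that its stationary law $\pi$ satisfies
$$\sum_{m\ge0}\pi(m,0)z^m=(1-\rho)^{3/2}(1-\rho z)^{-1/2}. \tag{A.1}$$

### A.1. The weight of a cycle

By (4), the rates $\hat{\mathcal L}(x,x')=U(x')\mathcal L(x',x)/U(x)$ define a killed chain away from the origin. It jumps by $(-1,-1)$ at rate $\tilde\lambda$ if both coordinates are positive. Each coordinate below $K$ increases at rate $\tilde\mu$, and the killing rate is $\gamma$. Let $w(x)$ be the probability that this chain reaches the origin from $x$.

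The mean holding time of $Y$ at the origin is $1/\rho$. Reversing paths therefore gives
$$\mathbb E\int_0^\sigma e^{\rho\ell_t}\mathbf 1\{Y_t=x\}\,dt=\rho^{-1}U(x)w(x).$$
Taking $x=(K,K)$ yields $\eta=y^{-2K}w(K,K)$. We must show that $w(K,K)\lesssim K^{-1/2}$.

**Removing the upper boundary.** Let $w^\infty$ be the same probability for $K=\infty$. Put $n=\lfloor K/2\rfloor$, so that $n\delta\gtrsim1$. Let $\bar w$ and $\bar w^\infty$ be the maxima of $w$ and $w^\infty$ on the level $\{\max(i,j)=n\}$. Any path from level $K$ to the origin crosses level $n$, so $w\le\bar w$ on level $K$.

Below level $K$, the function $\tilde\lambda^i+\tilde\lambda^j$ is superharmonic, since $\hat{\mathcal L}$ multiplies it by $-(\tilde\lambda-1)\nu$. The chain thus passes from level $n$ to level $K$ with probability at most $2\tilde\lambda^{n-K}$, which is at most $1/2$ for large $h_0$. Hence $\bar w\le\bar w^\infty+\bar w/2$, and $w(K,K)\le2\bar w^\infty$.

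**The unbounded chain.** For $K=\infty$, the function $\pi/U$ is nonnegative and harmonic. By (A.1),
$$w^\infty(m,0)\le f(m):=\binom{2m}{m}\Big(\frac{\rho y}{4}\Big)^m .$$
Here $f(m)\le(m+1)^{-1/2}$ and $\sum_mf(m)=(1-\rho y)^{-1/2}\asymp\delta^{-1/2}$. We set $f(m)=0$ for $m<0$.

Start from $(i,j)$ on level $n$. Until it meets an axis, the chain follows the free walk $(i-D_0+D_1,\ j-D_0+D_2)$, where $D_0,D_1,D_2$ are independent Poisson processes of rates $\tilde\lambda,\tilde\mu,\tilde\mu$. Let $\tau_1$ be the first time at which the second coordinate of the free walk vanishes, and let $M$ be the first coordinate at that time. Then $w^\infty(i,j)$ is at most $\mathbb Ef(M)$ plus the analogous term for the other axis.

Let $\tau_2$ be the first time at which $D_0(t)-\min\{\tilde\mu t,D_2(t)\}\ge n/4$. Doob's inequality gives $\mathbb P(\tau_2\le t)\lesssim t/n^2$ for $t\le t_1:=n/(8v)$. Therefore
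$$\mathbb E\,\tau_2^{-1/2}\lesssim t_1^{-1/2}+t_1^{1/2}n^{-2}\lesssim\sqrt{\delta/n}.$$

Given $D_0$ and $D_2$, the variable $M$ is $i-D_0(\tau_1)$ plus a Poisson variable of mean $\tilde\mu\tau_1$. There are two cases.

- If $\tau_1\ge\tau_2$, each value of $M$ has conditional probability $\lesssim\tau_2^{-1/2}$.
- If $\tau_1<\tau_2$, then $j<n/4$, so $i=n$, and the conditional mean of $M$ exceeds $3n/4$. By unimodality, each value $m\le n/2$ has conditional probability $\lesssim1/n\lesssim\sqrt{\delta/n}$.

Consequently
$$\mathbb Ef(M)\lesssim\max_{m>n/2}f(m)+\sqrt{\delta/n}\,\sum_mf(m)\lesssim n^{-1/2}.$$
This proves the first estimate of Lemma 2.

### A.2. The length of a cycle

First let $K=\infty$. By Lindley's formula, the probability that $Y$ is at the origin at time $t$ is
$$e_\rho(t)=\mathbb P\big(\mathcal A_u\le\min(\mathcal S^1_u,\mathcal S^2_u)\text{ for all }u\le t\big).$$
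This decreases in $\rho$, and it decreases in $t$ to $\pi(0,0)=\delta^{3/2}$. The Harris–FKG inequality for Poisson processes [11] gives
$$\delta^{3/2}\ge e_\rho(t)\,\mathbb P(\mathcal A_u\le\mathcal S_u\text{ for all }u\ge t)^2 .$$
At $t=t_0:=\delta^{-2}$, the last probability is at least
$$\mathbb P(\mathcal S_{t_0}-\mathcal A_{t_0}\ge1/\delta)\,(1-\rho^{1/\delta}).$$
This is bounded below uniformly in $\rho\in(0,1)$, since $1/\delta$ is the mean of $\mathcal S_{t_0}-\mathcal A_{t_0}$. Applying the resulting bound at the load $1-t^{-1/2}\le\rho$ shows that $e_\rho(t)\lesssim t^{-3/4}$ for $1<t\le t_0$.

The expected number of cycles begun by time $t_0$ is thus at most $1+\rho\int_0^{t_0}e_\rho\lesssim\delta^{-1/2}$. Wald's identity gives $\mathbb E(\sigma\wedge t_0)\gtrsim\delta^{-3/2}$.

For finite $K$, the chain agrees with the unbounded one until a coordinate reaches $K$. After that, its larger coordinate stochastically dominates an M/M/1/K queue started full. This queue empties within time $t_0$ only if services exceed arrivals by $h/\delta$ on some subinterval. For large $h_0$, Doob's inequality bounds the probability of this by $1/2$. So $\mathbb P(\sigma>t)$ is at least half its value for $K=\infty$, for all $t\le t_0$. This proves the second estimate. $\square$

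## Appendix B. Tests that attain the detection time

We prove (6). We may assume that $T$ exceeds a large multiple of $T_*$.

If $|r-c_1|\ge\min(\rho_0/4,T_*^{-1/2})$, the total count separates the two laws with error $\lesssim T_*/T$, by (1), (7) and Chebyshev's inequality. From now on we therefore assume
$$\rho_0/4\le r\le5/4,\qquad |r-\rho|\lesssim T_*^{-1/2}\lesssim1/K. \tag{B.1}$$

### B.1. The critical window

Let $h\le h_0$, so that $|1-r|\lesssim1/K$. Divide time into blocks of length $K^2$. For a block with count $Q$, put
$$\zeta=z^Qe^{-rK^2(z-1)},\qquad z=(1+H/K)^2 .$$
Under $\Pi^r$, the mean of $\zeta$ is $1$. For the queue, $2Q\le\mathcal A_{K^2}+\mathcal S_{K^2}+K$, so
$$\mathbb E\zeta\le\exp\big(H+2HK(1-r)-rH^2\big)\le\tfrac12$$
for a sufficiently large constant $H$.

By $Q\le\mathcal A_{K^2}$ and (B.1), the second moment of $\zeta$ is bounded under both laws. The spectral gap of the queue is $1+\rho-2\sqrt\rho\cos\frac{\pi}{K+1}\gtrsim K^{-2}$, so covariances between blocks decay geometrically. Comparing the average of $\zeta$ with $3/4$ gives an error $\lesssim K^2/T\asymp T_*/T$.

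### B.2. Outside the critical window

Let $h\ge h_0$. We look for a shortage of accepted arrivals just after a burst of rate $\tilde\lambda$. For a large constant $B$, chosen before $h_0$, put
$$R=B\sqrt{K/\delta}\le K/4,\qquad t_\pm=(K\pm4R)/v,\qquad W=t_+-t_- .$$
Then $W\asymp\sqrt h\,\delta^{-2}$, $\ T_*\asymp Wy^{2K}$ and $t_+\lesssim K/\delta\lesssim T_*$. Define
$$g_t=\int_{t_-}^{t_+}y^{A[t-u,t)}e^{-\nu u}\,du,\qquad V=\int_{t_+}^Tg_t\,(r\,dt-dA_t).$$
The weight $g_t$ is a windowed statistic of Shiryaev–Roberts type [14].

**The noise.** Under $\Pi^\rho$ and for $u<u'$, the product of the integrands at $u$ and $u'$ has mean $e^{-\nu(1-\rho y)(u'-u)}$, because $\rho(y^2-1)=2\nu$. Hence
$$\mathbb Eg_t^2\lesssim W\delta^{-2},\qquad\text{and similarly}\qquad \mathbb Eg_t\lesssim\delta^{-2}.$$
By (B.1), replacing $\rho$ by $r$ changes these bounds only by a constant factor. Under $\Pi^r$, therefore, $V$ has mean zero and variance $\lesssim TW\delta^{-2}$.

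For the queue,
$$V=\rho\int_{t_+}^Tg_t\mathbf 1\{N_t=K\}\,dt+(r-\rho)\int_{t_+}^Tg_t\,dt+\text{martingale}. \tag{B.2}$$
We have $g_t\le\bar g_t$, where $\bar g_t$ is computed from the offered arrivals. So the martingale has variance $\lesssim TW\delta^{-2}$.

The middle term is bounded in absolute value by $|r-\rho|\int\bar g_t\,dt$. This bound has mean $\lesssim h^{-1/4}Ty^{-K}/\delta$. Since $\bar g$ has dependence range $t_+$, its variance is $\lesssim T_*^{-1}Tt_+W\delta^{-2}\lesssim TW\delta^{-2}$.

**The signal.** Put $G_t=\mathbf 1\{N_t=K\}\min(g_t,8Wy^K)$. We show below that
$$\mathbb EG_t\gtrsim y^{-K}/\delta,\qquad \operatorname{Var}\int_{t_+}^TG_t\,dt\lesssim T\,\mathbb EG_t\;Wy^K/\delta. \tag{B.3}$$
Given this, the first term of (B.2) is $\gtrsim Ty^{-K}/\delta$ except with probability $\lesssim T_*/T$. For large $h_0$ it dominates the mean of the bound on the middle term. Comparing $V$ with a small multiple of $Ty^{-K}/\delta$ then gives an error $\lesssim Wy^{2K}/T\asymp T_*/T$, which proves (6).

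**The mean in (B.3).** Let $\tilde{\mathbb P}$ be the law of the queue with rates $(\tilde\lambda,\tilde\mu)$ and the same initial law $p$. Let $\Theta_u$ and $\Theta^0_u$ be the times spent full and empty in $[0,u]$. On queue-length paths over this interval,
$$y^{A_u}e^{-\nu u}\,\frac{d\mathbb P}{d\tilde{\mathbb P}}=y^{N_0-N_u}e^{-2\nu\Theta_u+\nu\Theta_u^0}\ge y^{-K}e^{-2\nu\Theta_u}.$$

Under $\tilde{\mathbb P}$, the process $y^{\mathcal S_u}e^{-\nu u}$ is a martingale of mean one. The event $E$ that it never exceeds $8$ thus has probability at least $7/8$. On $E$ we have $y^{A_u}e^{-\nu u}\le8y^K$, since $A_u\le K+\mathcal S_u$. By stationarity,
$$\mathbb EG_t\ge y^{-K}\,\tilde{\mathbb E}\Big[\mathbf 1_E\int_{t_-}^{t_+}e^{-2\nu\Theta_u}\,d\Theta_u\Big].$$

For large $B$, the geometric tail of $p$ and Doob's inequality show that the following hold together with $\tilde{\mathbb P}$-probability at least $7/8$:

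- $N_0\le R$.
- $|\mathcal A_u-\mathcal S_u-vu|\le R$ for all $u\le t_+$.
- The number of losses by time $t_+$ is within $R$ of its compensator $\tilde\lambda\Theta_{t_+}$.

On this event $N_u\le vu+3R<K$ for $u\le t_-$, so $\Theta_{t_-}=0$. At least $3R$ customers are lost by time $t_+$. As $\tilde\lambda\le2$, it follows that $\Theta_{t_+}\ge R\ge1/\nu$. The integral is then at least $(1-e^{-2})/(2\nu)$, which gives the first bound in (B.3).

**The variance in (B.3).** Fix $t$. Construct a second stationary queue from an independent past up to time $t$ and the same input afterwards. Its process $G'$ is independent of $G_t$.

On $\{N_t=K\}$, the two queues coincide once $N$ has emptied, and $G$ and $G'$ coincide from a time $t_+$ later. Before emptying, $N$ spends an expected time $\sum_{j<K}\rho^j\le1/\delta$ at $K$. During the following interval of length $t_+$, it spends an expected time at most $t_+p(K)\lesssim1/\delta$ there. Hence
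$$\int_t^T\operatorname{Cov}(G_t,G_{t'})\,dt'=\int_t^T\mathbb E\big[G_t(G_{t'}-G'_{t'})\big]\,dt'\lesssim\mathbb EG_t\;Wy^K/\delta .$$
Integrating over $t$ gives the second bound in (B.3). $\square$
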